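# Rounding Convolutional Layers to Parseval Frames: A Threshold at Redundancy Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppressing aliasing makes a strided convolutional layer almost Parseval stable. We ask whether such a layer is close to one that is exactly Parseval stable and has the same channels, stride, and kernel size. For 1D kernels, the answer changes at redundancy two. Consider a layer with $M$ channels and stride $d$ whose frame operator is within $\varepsilon$ of the identity. If $M\ge 2d+2$, changing the kernels by at most $C\sqrt d\,\varepsilon^\alpha$ makes it exactly Parseval, where $C,\alpha>0$ depend only on $M/d$. For $M=2d+1$, we obtain a weaker bound that is still independent of the kernel size. Both results hold for real kernels with one more channel. If $d\le M<2d$, no such bound exists: there are layers whose aliasing is exponentially small in the kernel size and whose distance from every Parseval layer exceeds $1/12$.

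## 1. Introduction

In filterbank design, one distinguishes *perfect* from *near-perfect* reconstruction. The former is a system of quadratic equations in the filter coefficients, and the latter is what numerical optimization delivers. Convolutional neural networks inherit this distinction. Parseval stability of a layer can be built into its parametrization [16], or it can be encouraged by a penalty [1, 6]. Haider, Lostanlen, Ehler, Holighaus, and Balazs [6] showed that the aliasing terms of a layer bound the deviation of its frame operator from the identity at all signal lengths, and derived inexpensive penalties from this fact.

To compare the two approaches, one needs to know whether a layer with little aliasing lies near a layer with none. If the filters may become longer, the canonical Parseval frame provides such a layer. In a convnet, however, the kernel size is part of the architecture. The FIR-tightening procedure of [6] therefore alternates between the canonical construction and truncation, without a guarantee of reaching a Parseval layer. Weiss, Schlecht, and Moonen [18] meet the same growth of support in the polynomial Procrustes problem and also resort to iterated truncation. The stability results of Achour, Malgouyres, and Mamalet [1] concern a different implication, from a small penalty to approximate isometry.

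For each fixed architecture, the Łojasiewicz inequality bounds the distance to the Parseval layers by a power of the error. Its constant and exponent may depend on the kernel size. Removing this dependence is the convolutional analogue of the *Paulsen problem*, in which the constraint is on the norms of the frame vectors and the bound must be independent of their number [7, 8, 20]. We are not aware of an earlier uniform bound for the support constraint.

We show that the existence of such a bound is governed by the redundancy. Let $(w_j)_{j=1}^M$ be complex kernels with stride $d$ and frame operator $\mathcal S$, where $\|\mathcal S-I\|<1$. For $M\ge 2d+2$, we find Parseval kernels $(v_j)_{j=1}^M$ of the same size with

$$
\Big(\frac1d\sum_{j=1}^M|w_j-v_j|^2\Big)^{1/2}\le C\,\|\mathcal S-I\|^\alpha ,
$$

where $C$ and $\alpha$ depend only on $M/d$. Parseval kernels have total energy $d$, so the left side is a relative error. For $d\le M<2d$, the distance does not even tend to zero uniformly in the kernel size. Redundancy two also appears in the work of Sharif and Bresler [11] on short duals of generic filterbanks. Our bound is quantitative and covers every nearly Parseval filterbank.

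The proof first treats analysis and synthesis as independent analytic matrix functions. Either one can be moved along the null space of the other without changing their product, and hence without changing the aliasing. That null space has dimension $M-d$. When this exceeds $d$, a random move makes the moved factor less degenerate than the fixed one. After many alternating moves, the aliasing can be cancelled by a small linear correction. A spectral factorization then merges the two factors into one Parseval filterbank and restores the kernel size. The general strategy of perturbing randomly before correcting was used for the Paulsen problem in [8].

Section 2 sets up the polyphase description. Section 3 converts perfect reconstruction pairs into Parseval filterbanks, and Section 4 develops the random moves. Section 5 proves the main theorem. Section 6 treats other layer types, and Section 7 discusses what remains open.

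## 2. Filterbanks and Polyphase Matrices

### 2.1. Basics and notation

Kernels have entries in $\mathbb F=\mathbb R$ or $\mathbb C$. We put $\beta=\dim_{\mathbb R}\mathbb F$ and $\kappa=2/\beta$. Thus $\kappa=1$ for complex and $\kappa=2$ for real kernels.

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\sigma_1\ge\sigma_2\ge\dots$ for singular values. For a matrix $F$ with $m$ columns, let $\operatorname{vol}F=\det(F^*F)^{1/2}$. This is the product of the distances of the columns from the spans of their predecessors. In particular, if $\|F\|\le1$, deleting columns does not decrease the volume. We also have

$$
\sigma_1(F)\cdots\sigma_k(F)\ge(\operatorname{vol}F)^{k/m}\qquad(k\le m). \tag{1}
$$

Let $\mathbb D$ be the unit disc and $\mathbb T$ its boundary. Unlabelled integrals are over $\mathbb T$ with normalized arc length. For matrix functions, $\|F\|_2^2=\int|F|^2$ and $\|F\|_\infty=\operatorname{ess\,sup}_{\mathbb T}\|F\|$. The Hardy spaces are denoted by $H^2$ and $H^\infty$.

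Let $\mathcal R$ be the principal ideal domain of rational functions over $\mathbb F$ without poles in $\overline{\mathbb D}$. A matrix over $\mathcal R$ is *regular* if it has full column rank everywhere on $\overline{\mathbb D}$. By the Smith normal form, it then has a left inverse over $\mathcal R$.

### 2.2. Strided convolution

A filterbank $w=\{(w_j)_{j=1}^M,\downarrow_d\}$ with kernel size $L_K\ge d$ has analysis operator $\Theta x=((x*w_j)\!\downarrow_d)_{j=1}^M$ on $\ell^2(\mathbb Z)$ and frame operator $\mathcal S=\Theta^*\Theta$. Its $M\times d$ *polyphase matrix* is

$$
W(z)_{j,i}=\sum_n w_j[nd+i-1]\,z^n .
$$

The kernel size constraint says that column $i$ has degree at most $N_i=\lfloor (L_K-i)/d\rfloor$. We set $D(z)=\operatorname{diag}(z^{N_1},\dots,z^{N_d})$.

Up to unitary maps, $\Theta$ is multiplication by $W$ on $\mathbb T$. Therefore the *defect* of $w$ is

$$
\varepsilon(w):=\|\mathcal S-I\|=\|W^*W-I\|_\infty .
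$$

On $\mathbb C^L$ with $d\mid L$, the circle is replaced by the $(L/d)$-th roots of unity. A filterbank with defect zero is thus Parseval at every signal length. For $M\ge d$, define

$$
\operatorname{dist}(w)=\min_v\Big(\sum_{j=1}^M|w_j-v_j|^2\Big)^{1/2}=\min_V\|W-V\|_2 ,
$$

where $v$ ranges over the Parseval filterbanks over $\mathbb F$ with the same $M,d,L_K$, and $V$ is the polyphase matrix of $v$.

### 2.3. Spectral factors and annihilators

We use the classical matrix spectral factorization [10, 19]. If $H$ is a positive definite matrix function on $\mathbb T$ and both $H$ and $H^{-1}$ are bounded, there is a unique $G$ with

$$
H=G^*G,\qquad G,G^{-1}\in H^\infty,\qquad G(0)>0 .
$$

We call $G$ the *spectral factor* of $H$. It satisfies $2\log\det G(0)=\int\log\det H$, and it is a polynomial if $H$ is a trigonometric polynomial. By uniqueness, $G$ has real coefficients if $H(\bar\zeta)=\overline{H(\zeta)}$.

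The following lemma is an analytic counterpart of the equality of degree sums for dual minimal bases [4].

**Lemma 2.1.** *Let $P\in\mathcal R^{M\times k}$, $k<M$, have rank $k$ at some point. There is a regular $K\in\mathcal R^{M\times(M-k)}$ with $P^TK=0$ and $K^*K=I$ on $\mathbb T$. If $\|P\|_\infty\le1$, then $\operatorname{vol}K\ge\operatorname{vol}P$ on $\overline{\mathbb D}$.*

We call $K$ an *annihilator* of $P$. For $k=0$, we take $K=I$.

*Proof.* After clearing denominators, the Smith form over $\mathbb F[z]$ gives a polynomial matrix $K_0$ with $M-k$ columns, of full rank everywhere, such that $P^TK_0=0$. Put $K=K_0G^{-1}$, where $G$ is the spectral factor of $K_0^*K_0$.

Since $P^TK=0$, the maximal minors of $P$ are, up to signs, a common multiple $f$ of the complementary maximal minors of $K$. The latter have no common zero in $\overline{\mathbb D}$, so $f\in\mathcal R$. The Cauchy–Binet formula gives $\operatorname{vol}P=|f|\operatorname{vol}K$. If $\|P\|_\infty\le1$, then $|f|\le1$ on $\mathbb T$, and hence on $\overline{\mathbb D}$. ∎

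## 3. From Perfect Reconstruction to Parseval Stability

The next result lets us ignore the kernel size during the rest of the construction. It suffices to find two causal filterbanks, of any length, that reconstruct perfectly with the delays $D$. The estimate uses logarithmic determinants, as does the continuity theory of spectral factorization [2].

**Proposition 3.1.** *Let $W_1$ and $U_1$ be $H^\infty$ matrices of sizes $M\times d$ and $d\times M$ such that*

$$
U_1W_1=D,\qquad \|W_1^*W_1-I\|_\infty\le\delta\le\tfrac12 .
$$

*Put $W'=U_1^*D$ on $\mathbb T$ and*

$$
\Lambda=\delta+\int\log\Big(1+\frac{|W'-W_1|}{\sqrt d}\Big).
$$

*There is a polynomial matrix $V$ with column degrees at most $N_1,\dots,N_d$ such that $V^*V=I$ on $\mathbb T$ and $\|V-W_1\|_2\le6\sqrt{d\Lambda}$. It has real coefficients if $U_1$ and $W_1$ do.*

*Proof.* At each point of $\mathbb T$, let the columns of $E$ form an orthonormal basis of $(\operatorname{ran}W_1)^\perp$. Define

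$$
H=[W'\ E]\,[W'\ E]^* ,
$$

which does not depend on the choice of $E$. Since $W'^*W_1=I$, we have $HW_1=W'$. Moreover, $[W'\ E]^*[W_1\ E]$ is block triangular with identity diagonal blocks. Hence

$$
\det H=\det(W_1^*W_1)^{-1}\ge e^{-d\delta}. \tag{2}
$$

Thus $H$ and $H^{-1}$ are bounded.

Take any factorization $H=G^*G$ with $G^{\pm1}\in H^\infty$, and put $V=GW_1$. Then $V\in H^\infty$ and $V^*V=W_1^*W'=I$. We also have $V=(G^*)^{-1}W'$, so

$$
DV^*=U_1G^{-1}\in H^\infty .
$$

Consequently, column $i$ of $V$ has Fourier support in $[0,N_i]$.

It remains to choose $G$ so that $V$ is close to $W_1$. Let $H_+=\max(H,I)$ in the sense of functional calculus, and let $W_o$ be the isometric polar factor of $W_1$. The matrix $[W_o\ E]$ is unitary, and $\|W_o-W_1\|\le\delta$. Weyl's inequality and concavity of the logarithm give

$$
\int\log\det H_+\le2\int\sum_{i=1}^d\log\big(1+\sigma_i(W'-W_o)\big)\le2d\Lambda. \tag{3}
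$$

Let $G_+$ be the spectral factor of $H_+$ and $\Gamma_1=G_+^{-1}$. Let $\Gamma_2$ be the spectral factor of $\Gamma_1^*H\Gamma_1$. We choose $G=\Gamma_2G_+$.

Both $\Gamma_i$ are contractions and are positive definite at $0$. Therefore

$$
\|\Gamma_i-I\|_2^2\le2\operatorname{tr}(I-\Gamma_i(0))\le-2\log\det\Gamma_i(0).
$$

By (2) and (3), the right side is at most $2d\Lambda$ for $i=1$ and $3d\Lambda$ for $i=2$. Since $H_+\le H+I$, we have $\|G_+W_1\|_\infty^2\le3$. The estimate now follows from

$$
V-W_1=(\Gamma_2-\Gamma_1)\,G_+W_1 .
$$

In the real case, both spectral factors have real coefficients. ∎

## 4. Random Moves That Preserve Aliasing

Throughout this section, $\rho>2$ is fixed and $M\ge\max(\rho d,\,2d+\kappa)$. Positive constants $c,C$ depend only on $\rho$ and on explicitly named auxiliary parameters. They never depend on the degrees of the functions involved. Put

$$
g=\min(M-2d,\,3d),\qquad m=d+g,\qquad r=\max\Big(1,\Big\lceil\frac{g-\kappa}2\Big\rceil\Big),\qquad \theta_0=\frac{d+r+\kappa-1}{m}.
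$$

Then $m\le\min(M-d,4d)$ and $r\ge g/6\ge cm$. There are two cases.

- In the *main case* $M>2d+\kappa$, we have $\theta_0\le1-g/(6m)\le1-c$.
- In the *boundary case* $M=2d+\kappa$, we have $\theta_0=1$, and $d$ is bounded in terms of $\rho$.

Let $0<\eta\le1/10$ and $\lambda=\log(1/\eta)$. Take $P,Q\in\mathcal R^{M\times d}$ with $\|P\|_\infty\le1$ and $\|Q\|_\infty\le1-\eta$, where $P$ has rank $d$ somewhere. Let $K$ consist of the first $m$ columns of an annihilator of $P$. It is a regular contraction with $\operatorname{vol}K\ge\operatorname{vol}P$. A *move of size $\eta$* replaces $Q$ by

$$
Q_X=Q+KX,\qquad X\in\mathbb F^{m\times d},\quad\|X\|\le\eta .
$$

It satisfies $P^TQ_X=P^TQ$. Exchanging the roles of the factors gives moves of $P$.

We draw the entries of $X$ independently from the standard Gaussian distribution on $\mathbb F$, scaled by $\nu=c_0\eta/\sqrt m$. The absolute constant $c_0$ is chosen so that $\mathcal E=\{\|X\|\le\eta\}$ has probability at least $1/2$. A subscript $\mathcal E$ denotes conditioning on this event.

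### 4.1. Estimates at a single point

**Lemma 4.1.** *Let $x$ be a column of $X$, $T$ a complex matrix with $m$ columns, and $y$ a vector. If $n\le\operatorname{rank}T$, $0<p<\beta$, and $0<\mu\le np$, then*

$$
\mathbb E\,|y+Tx|^{-\mu}\le\Big(\frac{C_p}{\nu\sqrt n}\Big)^{\mu}\big(\sigma_1(T)\cdots\sigma_n(T)\big)^{-\mu/n}.
$$

*Proof.* By the singular value decomposition, there are independent Gaussians $\xi_i\in\mathbb F$ of variance $\nu^2$ and constants $y_i\in\mathbb F$ with

$$
|y+Tx|^2\ge\frac12\sum_{i\le n}\sigma_i(T)^2|y_i+\xi_i|^2\ge\frac n2\prod_{i\le n}\big(\sigma_i(T)\,|y_i+\xi_i|\big)^{2/n}.
$$

For $\mathbb F=\mathbb R$, we regard $T$ as a real-linear map and use $\operatorname{Re}(T^*T)\ge\frac12T^*T$. Since the Gaussian density is bounded and $p<\beta$, we have $\mathbb E|y_i+\xi_i|^{-p}\le(C_p/\nu)^p$. Jensen's inequality and independence finish the proof. ∎

**Lemma 4.2.** *Let $z\in\overline{\mathbb D}$ and $1/2\le p<\beta$. The following holds.*

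*(i) $\mathbb E\big[\sigma_d(Q_X(z))^{-2}(\operatorname{vol}Q_X(z))^{-p}\big]\le\eta^{-C_pd}\,(\operatorname{vol}K(z))^{-\beta\theta_0}$.*

*(ii) In the boundary case, $\mathbb E(\operatorname{vol}Q_X(z))^{-1/2}\le\eta^{-C}(\operatorname{vol}K(z))^{-d/(2m)}$.*

*(iii) $Q_X$ is almost surely regular.*

*Proof.* Write $\sigma_i=\sigma_i(K(z))\le1$. By the negative second moment identity [12], $\sigma_d(Q_X(z))^{-2}$ is at most the sum, over the columns, of the inverse squared distance from a column to the span of the others.

Consider one summand and put its column last. Let $\Delta_j$ be the distance of column $j$ from the span of its predecessors. We must bound the expectation of

$$
\Delta_1^{-p}\cdots\Delta_{d-1}^{-p}\,\Delta_d^{-2-p}.
$$

Given the preceding columns, $\Delta_j=|y+\Pi K(z)x|$, where $\Pi$ is an orthogonal projection of corank at most $j-1$. Interlacing gives $\sigma_i(\Pi K(z))\ge\sigma_{i+j-1}$.

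For $j<d$, Lemma 4.1 with $n=r$ bounds the conditional expectation of $\Delta_j^{-p}$ by $\eta^{-C}\sigma_{j+r-1}^{-p}$. For $j=d$, take $n=\max(r,\kappa+1)$ and note that $p_1=(2+p)/(\kappa+1)<\beta$. For either value of $n$, the conditional expectation of $\Delta_d^{-2-p}$ is at most

$$
\eta^{-C}(\sigma_{d+r-1}\cdots\sigma_{d+r+\kappa-1})^{-p_1}.
$$

Integrate the columns in reverse order. Each singular value occurs at most once, with an exponent of absolute value at most $\beta$. The sum of all $d$ summands is therefore bounded by $\eta^{-Cd}(\sigma_1\cdots\sigma_{d+r+\kappa-1})^{-\beta}$. Now (1) gives (i).

For (ii), use $n=1$ and $\mu=1/2$ for every column, and apply (1) with $k=d$.

For (iii), restrict $X$ to any bounded set. The functions $Q_X$ are then uniformly bounded and uniformly Lipschitz on $\overline{\mathbb D}$. Since $K$ is regular, (i) shows that $\sigma_d(Q_X(z))\le\delta$ has probability $O(\delta^{2+p})$ on this set, uniformly in $z$. Take a union bound over a $\delta$-net with $O(\delta^{-2})$ points and let $\delta\to0$. ∎

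### 4.2. Estimates along a Brownian path

A fixed net is too costly for quantitative estimates, because Lipschitz constants grow with the degree. We therefore sample the disc along a Brownian path, a device used for the corona theorem in [17].

Let $Z_t$ be planar Brownian motion, started at $0$, stopped on $\mathbb T$, and independent of $X$. For a real function $f$, write $f^\sharp=\sup_tf(Z_t)$. For a regular $F\in\mathcal R^{M\times d}$ with $\|F\|_\infty\le1$, define its *degeneracy* by

$$
\ell_F(z)=-\frac1d\log\operatorname{vol}F(z).
$$

It is continuous and nonnegative on $\overline{\mathbb D}$. It is also superharmonic, since $\operatorname{vol}F$ is the norm of the analytic vector of maximal minors.

For any matrix $F$ over $\mathcal R$ and $\delta>0$, record $Z_0$. Then record a new point whenever $F(Z_t)$ has moved by $\delta$ in Frobenius norm since the last record. We call these points the *$\delta$-marks of $F$*. The increments of the martingale $F(Z_t)$ are orthogonal, so

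$$
\mathbb E\,\#\{\delta\text{-marks of }F\}\le1+\|F\|_2^2/\delta^2. \tag{4}
$$

**Lemma 4.3.** *Let $P$ be regular, $0<\iota\le1$, and $\theta=\theta_0+\iota$. Put*

$$
a_t=\sup_{t'\le t}\ell_P(Z_{t'}),\qquad R=\sup_t\big(\ell_{Q_X}(Z_t)-\theta a_t\big)_+ .
$$

*Then $\mathbb E_{\mathcal E}\,e^{R/8}\le\eta^{-C_\iota}$.*

*Proof.* Choose $1/2\le p'<p<\beta$, depending only on $\iota$ and $\beta$, such that $\theta_1:=\beta\theta_0/p'\le\theta_0+\iota/2$. Fix an integer $n\ge1$ and $s\ge\theta_1n$, and put $v=e^{-ds}$. Let $\mathcal B_{n,s}$ be the event that $\mathcal E$ holds and that, for some $t$,

$$
a_t\le n,\qquad \operatorname{vol}Q_X(Z_t)<v .
$$

On this event, put $\sigma=\sigma_d(Q_X(Z_t))$ and choose a power of two $\delta$ with

$$
\max(\sigma,v)/8<\delta\le\max(\sigma,v)/4 .
$$

Let $z$ be the last $\delta$-mark of $[Q\ K]$ up to time $t$. Then $\|Q_X(z)-Q_X(Z_t)\|\le2\delta$, and

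$$
\operatorname{vol}K(z)\ge e^{-dn},\qquad\sigma_d(Q_X(z))\le10\delta,\qquad\operatorname{vol}Q_X(z)\le2^dv. \tag{5}
$$

To see the last inequality, note that if $\sigma\ge v$, each singular value increases by a factor of at most $3/2$. If $\sigma<v$, then $\operatorname{vol}Q_X(z)\le\sigma_d(Q_X(z))\le 3v/2$.

The marks do not depend on $X$. Given the path, Markov's inequality and Lemma 4.2(i) bound the probability of (5) at a given mark by

$$
(10\delta)^2(2^dv)^p\,\eta^{-Cd}e^{\beta\theta_0dn}.
$$

By (4), the expected number of marks is at most $3m/\delta^2$, so the powers of $\delta$ cancel. There are at most $3+\log_2(1/v)$ possible values of $\delta$. Absorbing this logarithm by passing from $p$ to $p'$, we obtain

$$
\mathbb P(\mathcal B_{n,s})\le\big(\eta^{-C}e^{-p'(s-\theta_1n)}\big)^d .
$$

As probabilities are at most one, the exponent $d$ may be dropped.

If $\mathcal E$ holds and $R>u\ge2$, then $\mathcal B_{n,s}$ occurs for some $n$ with $s=\theta_1n+\iota n/2+u-2$. Indeed, take $n=\lfloor a_t\rfloor+1$ at a time witnessing $R>u$. Summing over $n$ gives $\mathbb P_{\mathcal E}(R>u)\le\eta^{-C}e^{-u/2}$, which proves the lemma. ∎

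### 4.3. Alternating moves

In the main case, Lemma 4.3 is a contraction estimate for the degeneracy. Iterating it removes all dependence on the starting pair.

**Lemma 4.4.** *Let $P_0,Q_0\in\mathcal R^{M\times d}$ have sup norms at most $0.7$, with $\det(P_0^TQ_0)\not\equiv0$. Fix $q\ge1$. Finitely many moves of total size at most $2\eta$ lead to a pair $P,Q$ such that $P$ is regular and*

*(i) $\mathbb E\exp(c\,\ell_P^\sharp)\le\eta^{-C}$ in the main case,*

*(ii) $\|\ell_P^\sharp\|_{L^q}\le C_q\lambda$ in the boundary case.*

*Proof.* By Lemma 4.2(iii), one move of size $\eta$ makes the first factor regular. Fix this move. We then choose a large even integer $k$ and call the regular factor $F_k$. For $j=k,\dots,1$, we keep $F_j$ fixed and obtain a regular $F_{j-1}$ from the other factor by a move of size $\eta_j=2^{-j}\eta$. Finally, $P=F_0$. All sup norms remain at most $0.9$.

(i) Choose $\iota$, depending only on $\rho$, such that $\theta\le1-c$. By Lemma 4.3 and Fubini's theorem, we can fix each move so that

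$$
\ell^\sharp_{F_{j-1}}\le\theta\,\ell^\sharp_{F_j}+R_j,\qquad\mathbb Ee^{R_j/8}\le\eta_j^{-C},
$$

where only the path is random. Since $\ell_{F_k}$ is a bounded function that does not depend on $k$, for large $k$ we have

$$
\ell_P^\sharp\le1+\sum_{j=1}^k\theta^{j-1}R_j .
$$

Hölder's inequality with weights $(1-\theta)\theta^{j-1}$ gives

$$
\mathbb E\exp\Big(\frac{1-\theta}8\,\ell_P^\sharp\Big)\le e\prod_{j\ge1}\eta_j^{-C(1-\theta)\theta^{j-1}}\le\eta^{-C'}.
$$

(ii) Here the contraction comes from superharmonicity. Consider one move in the notation of Lemma 4.3, with $\theta=1+\iota$. Lemma 4.2(ii) and Jensen's inequality give

$$
\mathbb E_{\mathcal E}\,\ell_{Q_X}(z)\le\frac dm\,\ell_P(z)+C\lambda\qquad(z\in\overline{\mathbb D}). \tag{6}
$$

For $s>\ell_P(0)$, let $\tau$ be the first time at which $\ell_P(Z_t)=s$. Before $\tau$, we have $\ell_{Q_X}(Z_t)\le(1+\iota)s+R$. After $\tau$, apply the maximal inequality to the nonnegative supermartingale $\ell_{Q_X}(Z_t)$. Since $\tau$ and $Z_\tau$ are independent of $X$, (6) yields

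$$
\mathbb P_{\mathcal E}\big(\ell^\sharp_{Q_X}>(1+2\iota)s\big)\le\mathbb P_{\mathcal E}(R>\iota s)+\Big(\frac dm+\frac{C\lambda}s\Big)\mathbb P(\ell_P^\sharp\ge s).
$$

For $s\ge\ell_P(0)+C'\lambda$, the factor in parentheses is at most $\vartheta_0=(1+d/m)/2<1$. Choose $\iota$ such that $\vartheta=(1+2\iota)\vartheta_0^{1/q}<1$. Lemma 4.3 implies $\mathbb E_{\mathcal E}R^q\le(C_q\lambda)^q$. Integrating against $qs^{q-1}ds$ therefore gives

$$
\big(\mathbb E_{\mathcal E}(\ell_{Q_X}^\sharp)^q\big)^{1/q}\le\vartheta\|\ell_P^\sharp\|_{L^q}+3\ell_P(0)+C_q\lambda .
$$

Put $J(F)=\|\ell_F^\sharp\|_{L^q}+3\ell_F(0)/(\vartheta-d/m)$, with the norm taken over the path. Together with (6) at $z=0$, the last inequality shows that

$$
\mathbb E_{\mathcal E}J(Q_X)\le\vartheta J(P)+C_q\lambda .
$$

We can thus fix the moves so that $J(F_{j-1})\le\vartheta J(F_j)+C_q(\lambda+j)$. For large $k$, this gives $J(F_0)\le C_q\lambda$. ∎

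### 4.4. Construction of a left inverse

We now want an analytic left inverse of the second factor. The general matrix corona theorem loses a power that grows with $d$ [14]. One further move reduces the task to $d$ scalar equations and avoids this loss.

Let $K_i$ be an annihilator of the matrix obtained by deleting column $i$ of $Q_X$. It depends only on the other columns of $X$, and the construction in Lemma 2.1 can be carried out measurably in them. Define

$$
f_i=K_i^TQ_Xe_i,\qquad\varphi=\max_{i\le d}\,\log\frac1{|f_i|}.
$$

If $\|X\|\le\eta$ and $Q_X$ is regular, then $0<|f_i|\le1$ on $\overline{\mathbb D}$.

**Lemma 4.5.** *If $P$ is regular, there is a move of size $\eta$ such that $Q_X$ is regular and*

$$
\mathbb E\exp\big(c\,(\varphi^\sharp-C\ell_P^\sharp)_+\big)\le\eta^{-C}.
$$

*Proof.* Fix $i$ and condition on all columns of $X$ except $x=Xe_i$. Then $f_i=y+Tx$, where $y=K_i^TQe_i$ and $T=K_i^TK$.

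Let $n\ge1$, and let $z$ be a point at which

$$
\operatorname{vol}K(z)\ge e^{-dn},\qquad\operatorname{vol}K_i(z)\ge e^{-dn}. \tag{7}
$$

Put $j=\lceil g/4\rceil$. Each of the two matrices has fewer than $j$ singular values below $e^{-dn/j}$. The kernel of $K_i(z)^T$ has dimension $d-1$. Counting dimensions, we get $\sigma_{n_1}(T(z))\ge e^{-2dn/j}\ge e^{-Cn}$ for

$$
n_1=m-(d-1)-2(j-1)\ge(g+3)/2 .
$$

Since $g\ge\kappa$ and $n_1$ is an integer, $\beta n_1\ge3$. The exponent $\mu=5\beta n_1/6$ thus satisfies $\mu\ge5/2$ and $\mu\ge cm$. Lemma 4.1 gives

$$
\mathbb P_x\big(|f_i(z)|\le3\delta\big)\le(C\delta e^{Cn}/\eta)^\mu .
$$

On $\mathcal E$, put $a=\max(\ell_P^\sharp,\ell_{Q_X}^\sharp)$. If $a\le n$, Lemma 2.1 shows that (7) holds along the whole path for every $i$. Suppose also that $\varphi^\sharp>s\ge0$, and put $\delta=e^{-s}$. Then, for some $i$, we have $|f_i|\le3\delta$ at a $\delta$-mark of $[y\ T]$. These marks are independent of $x$. By (4) and a union bound over $i$,

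$$
\mathbb P(\mathcal E,\ a\le n,\ \varphi^\sharp>s)\le3dm\,\delta^{-2}(C\delta e^{Cn}/\eta)^\mu\le(C'\delta^{1/5}e^{Cn}/\eta)^\mu .
$$

Again the outer exponent may be dropped. Summing over $n$ as in Lemma 4.3, we find that $R'=(\varphi^\sharp-C''a)_+$ satisfies $\mathbb E_{\mathcal E}e^{R'/8}\le\eta^{-C}$ for a sufficiently large $C''$.

Lemma 4.3 with $\iota=1$ gives $a\le2\ell_P^\sharp+R$. The claim follows from the Cauchy–Schwarz inequality and Fubini's theorem. ∎

Next, we pass from the path to the whole disc.

**Lemma 4.6.** *Fix $X$ as in Lemma 4.5. For every integer $s\ge1$, there is a function $u$, harmonic near $\overline{\mathbb D}$, such that $u\ge\max(\varphi,s+2)$ on $\overline{\mathbb D}$ and*

$$
u(0)\le s+2+C\sum_{k\ge s}k\,\mathbb P(\varphi^\sharp\ge k).
$$

*Proof.* Consider the exit distribution of $Z$ restricted to the event $\{\varphi^\sharp\ge k\}$. Let $u_k$ be the Poisson integral of its density, so that $u_k(0)=\mathbb P(\varphi^\sharp\ge k)$.

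Suppose that $\varphi(z)\ge k+1$ at some $z\in\mathbb D$. By the Schwarz lemma, each $f_i$ is $2$-Lipschitz in the pseudohyperbolic metric. Hence $\varphi\ge k$ on the pseudohyperbolic disc of radius $e^{-k-2}$ around $z$. By conformal invariance, the path hits this disc with probability

$$
\min\Big(1,\frac{\log(1/|z|)}{k+2}\Big)\ge\frac{1-|z|}{3k}.
$$

Let $\mathcal P_z$ be the Poisson kernel. The strong Markov property and Harnack's inequality bound the density from below by $c(1-|z|)\mathcal P_z/k$. Since $\int\mathcal P_z^2\ge1/(2(1-|z|))$, we obtain $u_k(z)\ge c_1/k$ with an absolute constant $c_1>0$.

The function

$$
u_*=s+2+c_1^{-1}\sum_{k\ge s}k\,u_k
$$

therefore satisfies $u_*\ge\varphi+1$. The sum is finite because $\varphi$ is bounded. By uniform continuity of $\varphi$, the dilation $u(z)=u_*(tz)$ has the required properties for $t<1$ sufficiently close to $1$. ∎

We also need an $H^2$ form of Wolff's theorem on ideals, with a constant independent of the number of generators. Stronger statements are known [13, 15]. We include the short argument, which follows Wolff's method [5].

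**Lemma 4.7.** *Let a vector function $f$ and a scalar function $\psi$ be analytic near $\overline{\mathbb D}$, with $0<|\psi|\le|f|\le1$ on $\overline{\mathbb D}$. There is a vector $y\in H^2$ with $y^Tf=\psi^4$ and $\|y\|_2\le14$.*

*Proof.* Put $y_0=\psi^4\bar f/|f|^2$, and let $\Pi$ be the pointwise orthogonal projection onto $f^\perp$. For a vector polynomial $p$ with $p(0)=0$, the function $\chi=f\wedge p$ is analytic and satisfies $|\chi|\le|\Pi p|$. Direct differentiation gives

$$
\bar\partial(y_0^Tp)=\psi^4\,\frac{\langle\chi,f\wedge f'\rangle}{|f|^4}.
$$

Let $d\omega=\frac2\pi\log\frac1{|z|}\,dA$ on $\mathbb D$. Green's formula and $|\psi|\le|f|\le1$ yield

$$
\Big|\int y_0^Tp\Big|\le\int_{\mathbb D}\big(4|\psi'||f'||\chi|+|f'||\chi'|+2|f'|^2|\chi|\big)\,d\omega .
$$

The Littlewood–Paley identity gives $\|F'\|_{L^2(\omega)}\le\|F\|_2$ for analytic vectors $F$. Applied to $f\otimes\chi$ and $\chi$, it shows that $\|f'\otimes\chi\|_{L^2(\omega)}\le2\|\chi\|_2$. By Cauchy–Schwarz, the displayed integral is at most $13\|\Pi p\|_2$.

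The Riesz representation theorem now gives $e\in L^2$ with $\Pi e=e$, $\|e\|_2\le13$, and $\int y_0^Tp=\int e^*p$ for all such $p$. Then $y=y_0-\bar e$ lies in $H^2$ and has the stated properties. ∎

**Proposition 4.8.** *Let $P_0,Q_0$ be as in Lemma 4.4. Let $\varepsilon>0$, $q>2$, and let $s\ge1$ be an integer. There are matrices $P,Q,Y$ over $\mathcal R$ with*

$$
P^TQ=P_0^TQ_0,\qquad\|P-P_0\|_\infty+\|Q-Q_0\|_\infty\le3\eta,\qquad YQ=I,
$$

*and*

$$
\int\log\Big(1+\frac{\varepsilon|Y|}{\sqrt d}\Big)\le C\varepsilon e^{4s}+\mathcal T .
$$

*Here $\mathcal T=\eta^{-C}e^{-cs}$ in the main case, and $\mathcal T=C_q\lambda^qs^{2-q}$ in the boundary case.*

*Proof.* Apply Lemma 4.4 and then Lemma 4.5, and call the resulting pair $P,Q$. In the two cases we have, respectively, $\mathbb Ee^{c\varphi^\sharp}\le\eta^{-C}$ and $\|\varphi^\sharp\|_{L^q}\le C_q\lambda$. With suitable constants in $\mathcal T$, the function of Lemma 4.6 therefore satisfies $u(0)-s-2\le\mathcal T$.

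Let $\psi$ be analytic near $\overline{\mathbb D}$ with $|\psi|=e^{-u}$. Lemma 4.7 gives $y_i$ with $y_i^Tf_i=\psi^4$ and $\|y_i\|_2\le14$. Let $Y$ have the rows $\psi^{-4}y_i^TK_i^T$. Then $Y\in H^2$ and $YQ=I$. On $\mathbb T$, the inequality $u\ge s+2$ implies

$$
\log\Big(1+\frac{\varepsilon|Y|}{\sqrt d}\Big)\le4(u-s-2)+\varepsilon e^{4s+8}\Big(\frac1d\sum_{i=1}^d|y_i|^2\Big)^{1/2}.
$$

Integration gives the estimate.

If $\mathbb F=\mathbb R$, average $Y(z)$ with $\overline{Y(\bar z)}$. This at most doubles the integral. Finally, let $Y_n$ be the Taylor polynomials of $Y$, and let $Y_{\mathrm r}$ be any left inverse of $Q$ over $\mathcal R$. The matrices $Y_n+(I-Y_nQ)Y_{\mathrm r}$ are left inverses over $\mathcal R$ and converge to $Y$ in $H^2$. One of them satisfies the estimate with enlarged constants. ∎

## 5. The Redundancy Threshold

We can now state and prove the main result.

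**Theorem 5.1.** *Let $w=\{(w_j)_{j=1}^M,\downarrow_d\}$ be a filterbank with arbitrary kernel size $L_K\ge d$ and defect $\varepsilon=\varepsilon(w)\in(0,1)$.*

*(i) For every $\rho>2$, there are $C,\alpha>0$, depending only on $\rho$, with the following property. If $M\ge\rho d$ and $M\ge2d+2$ (for real kernels, $M\ge2d+3$), then*

$$
\operatorname{dist}(w)\le C\sqrt d\;\varepsilon^\alpha .
$$

*(ii) If $M=2d+1$ (for real kernels, $M=2d+2$), then for every $a>0$,*

$$
\operatorname{dist}(w)\le C_{d,a}\,\big(\log(2/\varepsilon)\big)^{-a}.
$$

*(iii) In contrast, let $d\le M<2d$. For every $N\ge2$, there is a real filterbank $w$ with kernel size $(N+1)d$ such that*

$$
\varepsilon(w)\le3\cdot2^{-N}\qquad\text{and}\qquad\operatorname{dist}(w)>\tfrac1{12},
$$

*even if complex Parseval filterbanks are admitted.*

*Proof.* For (i) and (ii), we may assume that $\varepsilon$ is small, since $\operatorname{dist}(w)\le(1+\sqrt2)\sqrt d$ always holds. In (ii), take $\rho=M/d$.

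The function $U=DW^*$ on $\mathbb T$ is a polynomial matrix, and

$$
UW=D+h,\qquad h=D(W^*W-I),\qquad\|h\|_\infty=\varepsilon .
$$

In particular, $h$ is a polynomial. Apply Proposition 4.8 to $P_0=U^T/2$ and $Q_0=W/2$, with $s=\lfloor\frac18\log(1/\varepsilon)\rfloor$ and a small $\eta$ chosen below. Set

$$
W_1=2Q,\qquad U_1=2P^T-\tfrac12hY .
$$

Then $U_1W_1=UW-h=D$ and $\|W_1^*W_1-I\|_\infty\le\varepsilon+24\eta$. For $W'=U_1^*D$, we have $W'-W=(U_1-U)^*D$. Hence

$$
|W'-W_1|\le6\eta\sqrt d+\varepsilon|Y|\qquad\text{on }\mathbb T .
$$

Since $\varepsilon e^{4s}\le\sqrt\varepsilon$, Proposition 3.1 gives

$$
\operatorname{dist}(w)\le C\sqrt d\,\big(\eta+\sqrt\varepsilon+\mathcal T\big)^{1/2}.
$$

In case (i), $\mathcal T\le\eta^{-C}\varepsilon^{c}$. Taking $\eta$ to be a sufficiently small positive power of $\varepsilon$ proves the claim. In case (ii), take $\eta=(\log(1/\varepsilon))^{-q}$. Then

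$$
\mathcal T\le C_q\big(\log\log(1/\varepsilon)\big)^q\big(\log(1/\varepsilon)\big)^{2-q},
$$

and the choice $q=2a+3$ proves the claim.

For (iii), put $k=2d-M\ge1$ and $l=M-d$, so that $d=k+l$ and $M=k+2l$. Consider

$$
b(z)=\frac{z-1/2}{1-z/2}\,\big(1-(z/2)^N\big),\qquad
W(z)=\begin{pmatrix}b(z)I_k&0\\0&I_l/\sqrt2\\0&z^NI_l/\sqrt2\end{pmatrix}.
$$

The function $b$ is a polynomial of degree $N$. Its first factor is unimodular on $\mathbb T$, so the defect is at most $3\cdot2^{-N}$.

Suppose that $V$ has degree at most $N$, that $V^*V=I$ on $\mathbb T$, and that $\|V-W\|_2\le1/12$. Let $\widetilde V$ and $\widetilde W$ be the polynomials equal to $z^NV^*$ and $z^NW^*$ on $\mathbb T$. Then $\widetilde VV=z^NI$ everywhere. Cauchy–Schwarz applied to the coefficients gives

$$
\|V(z)-W(z)\|<\tfrac16,\qquad\|\widetilde V(z)-\widetilde W(z)\|<\tfrac16\qquad(|z|\le\tfrac34). \tag{8}
$$

Let $V_{\rm top}$ and $W_{\rm top}$ consist of the first $d$ rows. On the circle $|z-1/2|=1/4$, we have $|b|\ge5/28>1/6$. By (8), every matrix on the segment from $W_{\rm top}$ to $V_{\rm top}$ is invertible there. Since $\det W_{\rm top}(1/2)=0$, the argument principle gives a zero $z_0$ of $\det V_{\rm top}$ inside this circle. Note that $z_0\ne0$.

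Choose a unit vector $x=(x_1,x_2)\in\mathbb C^k\oplus\mathbb C^l$ with $V_{\rm top}(z_0)x=0$. By (8), $|x_2|\le\sqrt2/6$. We have $V(z_0)x=(0,y)$ for some $y\in\mathbb C^l$, and hence

$$
z_0^Nx=\widetilde V(z_0)\begin{pmatrix}0\\y\end{pmatrix}.
$$

For $l=0$, this is already a contradiction. Otherwise, the last $l$ columns of $\widetilde W$ are $\binom{0}{I_l/\sqrt2}$, so (8) gives

$$
|z_0|^N|x_1|\le\tfrac16|y|\le\big(\tfrac1{\sqrt2}-\tfrac16\big)|y|\le|z_0|^N|x_2| .
$$

Thus $1=|x|^2\le2|x_2|^2\le1/9$, which is again a contradiction. ∎

The exponent in (i) cannot exceed $1/2$, however large the redundancy. To see this, take $W(z)=(z+t-tz^2)\binom{I_d}{0}$ with small $t>0$. Its defect is $4t^2$. Every Parseval $V=V_0+V_1z+V_2z^2$ satisfies $V_0^*V_2=0$, and hence $|V_0+V_2|=|V_0-V_2|$. The corresponding two norms for $W$ are $0$ and $2t\sqrt d$, which forces $\|V-W\|_2\ge t\sqrt d$. Without the constraint on the kernel size, the distance would be at most $\varepsilon\sqrt d$.

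We finally express the theorem through the aliasing terms

$$
\mathcal G_n(\xi)=\frac1d\sum_{j=1}^M\hat w_j(\xi)\,\overline{\hat w_j(\xi-n/d)},\qquad n=0,\dots,d-1 .
$$

Let $\mathcal L(w)$ be the sum of the absolute values of all Fourier coefficients of $\mathcal G_0-1,\mathcal G_1,\dots,\mathcal G_{d-1}$. For kernels of total energy $d$, this is the objective $\mathcal L^{\hat G}$ of [6], up to the normalization of the Fourier transform.

**Corollary 5.2.** *Let $M,d,C,\alpha$ be as in Theorem 5.1(i), and fix any kernel size $L_K\ge d$.*

*(i) If $\mathcal L(w)<1$, then $\operatorname{dist}(w)\le C\sqrt d\,\mathcal L(w)^\alpha$.*

*(ii) Let $\Phi$ be a loss that is Lipschitz in the kernels on $\{\mathcal L<1\}$, and let $\gamma>C\sqrt d\operatorname{Lip}(\Phi)$. The global minimizers of $\Phi+\gamma\mathcal L^\alpha$ on this set are exactly the minimizers of $\Phi$ among Parseval filterbanks.*

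*Proof.* The Walnut representation [6] writes $\mathcal S$, in the Fourier domain, as a sum of translations weighted by the aliasing terms. The triangle inequality gives

$$
\varepsilon(w)\le\|\mathcal G_0-1\|_\infty+\sum_{n=1}^{d-1}\|\mathcal G_n\|_\infty\le\mathcal L(w),
$$

which proves (i). Part (ii) is the usual exact penalty argument [3]: by (i), replacing a non-Parseval $w$ by a nearest Parseval filterbank strictly lowers $\Phi+\gamma\mathcal L^\alpha$. ∎

## 6. Generalizations

### 6.1. Multi-channel layers

The proof of Theorem 5.1(i) and (ii) never uses the particular values of $N_1,\dots,N_d$. It applies to every polynomial matrix with prescribed column degrees. A layer with $n$ input channels and stride $d$ has an $M\times nd$ polyphase matrix. Both bounds therefore hold with $d$ replaced by $nd$, even if the kernel size depends on the input channel.

The example in (iii) carries over with kernel size $(N+1)d$, so the threshold lies at $M=2nd$. In particular, the common layer with stride one and equally many input and output channels admits no bound that is uniform in the kernel size.

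### 6.2. Layers that reduce the dimension

If $M<nd$, the natural requirement is $\Theta\Theta^*=I$. When $d\mid L_K$, all entries of the polyphase matrix have the same degree bound, so we may apply the results to its transpose. Theorem 5.1 then holds for the defect $\|\Theta\Theta^*-I\|$, with the roles of $M$ and $nd$ exchanged. The threshold is now a reduction of the dimension by a factor of two.

## 7. Discussion and Outlook

Above redundancy two, a complex layer with little aliasing can be rounded to a Parseval layer of the same architecture at a cost that does not grow with the kernel size. In the range of Theorem 5.1(i), the relative cost does not grow with the width either. Between redundancies one and two, a penalty at machine precision does not certify that a Parseval layer is nearby. On the examples of Theorem 5.1(iii), any method that converges to a Parseval layer, including FIR-tightening, must move the kernels by more than $1/12$.

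Several questions remain open. For complex kernels, the only undecided value of $M\ge d$ is $M=2d$. There the annihilator has exactly $d$ columns, and our moves give no gain. For real kernels, $M=2d+1$ is undecided as well. We do not know whether a power bound holds in Theorem 5.1(ii), or how the optimal exponent in (i) depends on the redundancy. The exponent supplied by our proof is small. The proof also establishes existence only, and it would be useful to know whether FIR-tightening achieves a comparable bound. Finally, spectral factorization is a one-variable tool, so 2D kernels require a different argument.
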